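# The Maximum Parameter Set of Nonlinear Estimators in White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the estimation of a deterministic vector $x$ from $y=Hx+w$, with Gaussian noise $w$, when the mean-squared error (MSE) must not exceed a prescribed level. Given a set $\mathcal U$, we seek the largest $L$ for which some estimator, linear or not, meets this requirement throughout $L\mathcal U$. Knowing the minimax MSE up to a constant factor does not determine $L$, even approximately. Assuming that the least-squares estimate has white error, we determine $L$ within a universal constant factor for every compact convex $\mathcal U$, every dimension, and every error level. The answer combines Dirichlet eigenvalues of projections of $\mathcal U$ with local packing numbers of $\mathcal U$ modulo a subspace. In the same setting, we show that the minimax MSE can stall under dilation only near integer multiples of the noise variance. For ellipsoids, with any full-rank $H$ and any positive definite noise covariance, nonlinear estimators increase $L$ by at most the sharp factor $\pi$.**

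***Index Terms*—Convex constraints, deterministic parameter estimation, Dirichlet eigenvalue, local entropy, minimax mean-squared error.**

## I. Introduction

A system that relies on an estimate $\hat x$ of an unknown vector $x$ is often designed around an error specification. Ben-Haim and Eldar [1] took the specification as their starting point. They fixed a maximum error $\epsilon$ and a family of sets $L\mathcal U$, and asked for the largest $L$ on which the error can be guaranteed. They solved this *maximum parameter set* (MPS) problem for linear estimators and ellipsoids, and related it to minimax estimation in general. The goal of this paper is to find the attainable $L$ when the estimator is unrestricted and $\mathcal U$ is an arbitrary compact convex set.

The problem amounts to inverting the function $L\mapsto R(L\mathcal U)$, where $R$ is the minimax MSE. Three kinds of results on this function are available in white Gaussian noise.

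The first kind determines $R$ *up to a constant factor*. Following Le Cam [2] and Birgé [3], Neykov [4] did so for every bounded convex set, in terms of local entropy. For special classes of sets, linear estimators [5], [6] and other tractable estimators [7], [8] are known to be minimax up to constant or logarithmic factors. The second kind gives *asymptotically exact values* for particular families, such as ellipsoids [9] and $\ell_p$ balls [10]. The third kind concerns *very large sets*. For a fixed regular domain in $\mathbb R^m$ and unit noise variance, $m-R(L\mathcal U)\sim4\lambda/L^2$ as $L\to\infty$, where $\lambda$ is the first Dirichlet eigenvalue of the domain [11], [12].

None of these results solves the MPS problem for general sets, because $R(L\mathcal U)$ may be almost constant over a long range of $L$. Consider the square $[-1,1]^2$ and the rectangle $[-1,1]\times[-\tau,\tau]$, with $0<\tau<1$ and unit noise variance. Their minimax errors differ by at most a factor of two at every dilation. Yet for $\epsilon=3/2$, the largest admissible $L$ is a fixed number for the square and at least $1/(\sqrt2\tau)$ for the rectangle. Thus, no multiplicative loss in the error can be afforded.

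We construct a geometric functional $\Phi$ such that, in white Gaussian noise of unit variance,

$$R(\mathcal U/C)\le\Phi(\mathcal U)\le R(C\mathcal U)\tag{1}$$

for every compact convex $\mathcal U$, with a universal constant $C$. The constant multiplies the set and not the error, so (1) determines the MPS within the factor $C$ at every error level. It also determines both $R$ and $m-R$ up to constant factors, and it gives the exact asymptotic value of $R$ whenever $R$ varies slowly under dilation. To our knowledge, no characterization of the form (1) was previously known for general convex sets.

Section II treats ellipsoids, for which a short argument suffices even in colored noise. Section III defines $\Phi$ and states the main results. Section IV develops the required bounds, and Section V combines them. Section VI gives an application to channel estimation, and Section VII discusses the scope of the results.

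All vectors are real. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\mathcal B$ for the Euclidean unit ball of the space under discussion. The notation $A\succeq B$ means that $A-B$ is positive semidefinite. A constant is *universal* if it depends on nothing, not even the dimension, and $a\asymp b$ means that $a/b$ lies between two positive universal constants.

## II. Ellipsoidal Sets: A Special Case

Let $y=Hx+w$, where $x\in\mathbb R^m$, $H$ has full column rank, and $w\sim N(0,C_w)$ with $C_w\succ0$. Put $Q=H^TC_w^{-1}H$. For a compact convex set $\mathcal U$, the minimax MSE is

$$R(\mathcal U)=\inf_{\hat x}\max_{x\in\mathcal U}\mathbb E\|\hat x-x\|^2 ,$$

where the infimum is over all estimators. The infimum is attained, and it equals the largest Bayes MSE of a prior supported on $\mathcal U$ [13, Ch. 4]. A prior attaining this value exists and is called *least favorable*. For $0\in\mathcal U$, the largest parameter robustness in the sense of [1] is therefore the *MPS radius*

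$$\hat L(\epsilon)=\sup\{L\ge0: R(L\mathcal U)\le\epsilon\}.$$

We define $R_{\rm lin}$ and $\hat L_{\rm lin}$ in the same way using linear estimators.

*Theorem 1:* Let $\mathcal U=\{x:x^TTx\le1\}$ with $T\succ0$. For $0<\epsilon<\operatorname{Tr}Q^{-1}$,

$$\hat L_{\rm lin}(\epsilon)\le\hat L(\epsilon)\le\pi\hat L_{\rm lin}(\epsilon),$$

and $\pi$ cannot be replaced by a smaller universal constant.

*Proof:* The worst-case MSE of $\hat x=Gy$ on $L\mathcal U$ is the maximum of

$$\operatorname{Tr}(GC_wG^T)+\operatorname{Tr}\big((I-GH)X(I-GH)^T\big)$$

over $X\succeq0$ with $\operatorname{Tr}(TX)\le L^2$. This expression is convex in $G$ and linear in $X$. Exchanging minimum and maximum shows that $R_{\rm lin}(L\mathcal U)$ is the supremum of $\operatorname{Tr}(Q+X^{-1})^{-1}$ over feasible $X\succ0$.

Given such an $X$, write $X=BB^T$ with $B^TTB$ diagonal. Let $x=B\xi$, where the $\xi_i$ are independent with density $\pi^{-1}\cos^2(\xi_i/2)$ on $[-\pi,\pi]$. Then $x^TTx\le\pi^2L^2$, and the Fisher information matrix of this prior is $X^{-1}$. By the van Trees inequality [14], its Bayes MSE is at least $\operatorname{Tr}(Q+X^{-1})^{-1}$. Hence $R(\pi L\mathcal U)\ge R_{\rm lin}(L\mathcal U)$, which proves the bounds.

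For $m=Q=T=1$, we have $\hat L_{\rm lin}^2=\epsilon/(1-\epsilon)$ by [1], whereas $\hat L^2\sim\pi^2/(1-\epsilon)$ as $\epsilon\uparrow1$ by [11], [12]. ■

The ingredients of this proof are classical, and constant-factor comparisons of the errors on ellipsoids are known [5], [15]. We include it because it shows the form that an answer must take. For other shapes, the ratio $\hat L/\hat L_{\rm lin}$ can grow with the dimension (Section VI), so the linear solution cannot serve as a general formula.

## III. General Convex Sets

From now on, we assume that

$$y=x+w,\qquad w\sim N(0,I_m).\tag{2}$$

Since the least-squares (LS) estimate is sufficient, (2) covers two situations:

- The criterion is the MSE and $Q=\sigma^{-2}I$. Replace $\mathcal U$ by $\mathcal U/\sigma$ and $\epsilon$ by $\epsilon/\sigma^2$.
- The matrices $H$ and $C_w$ are arbitrary, as in Section II, and the criterion is $\mathbb E(\hat x-x)^TQ(\hat x-x)$. Replace $\mathcal U$ by $Q^{1/2}\mathcal U$.

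### A. Definitions

We use the following part of Neykov's theorem [4]. There are universal constants $\beta\ge1$ and $C_0$ such that every compact convex set $\mathcal S$ satisfies

$$R(\mathcal S)\le C_0\rho_*^2.\tag{3}$$

Here $\rho_*$ is the supremum of those $\rho>0$ for which some ball of radius $\rho$ contains at least $\exp(\rho^2)$ points of $\mathcal S$ at mutual distances at least $\rho/\beta$. The supremum of an empty set of radii is zero. We fix the universal constants

$$\delta=\min\{1/2500,\ 1/(4\beta)\},\qquad c=\delta^2/123,\qquad\kappa=\delta^2/4 .$$

*Definition 1:* For a convex set $\mathcal V$ in a subspace $E$, let $\lambda(\mathcal V)$ be its first Dirichlet eigenvalue. This is the infimum of $\int_E\|\nabla\psi\|^2/\int_E\psi^2$ over nonzero smooth $\psi$ supported in the interior of $\mathcal V$. We set $\lambda=\infty$ if the interior relative to $E$ is empty, and $\lambda=0$ if $E=\{0\}$. The *spectral dimension* of $\mathcal U$ is

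$$d_-(\mathcal U)=\sup_E\{\dim E-\lambda(P_E\mathcal U)\}.$$

*Definition 2:* A number $r>0$ is a *packing radius of $\mathcal U$ modulo $E$* if some ball of radius $r$ contains at least $\exp(r^2)$ points of $\mathcal U$ whose projections onto $E^\perp$ are at mutual distances at least $\delta r$. Let $\eta_E(\mathcal U)$ be the supremum of these radii. The *entropic dimension* of $\mathcal U$ is

$$d_+(\mathcal U)=\inf_E\{\dim E+\eta_E(\mathcal U)^2\}.$$

*Definition 3:* The *effective dimension* of $\mathcal U$ is

$$\Phi(\mathcal U)=(1-c)\,d_-(\mathcal U)+c\,d_+(\mathcal U).$$

The quantities $R$, $d_-$, and $d_+$ lie in $[0,m]$, are invariant under translation, and are monotone under inclusion. On convex sets they are therefore monotone under dilation, and we may assume that $0\in\mathcal U$. We often use the identity $s\mathcal U+t\mathcal U=(s+t)\mathcal U$ for $s,t\ge0$.

### B. Main Results

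*Theorem 2:* There is a universal constant $C$ such that, in the model (2), every nonempty compact convex set $\mathcal U$ satisfies

$$R(\mathcal U/C)\le\Phi(\mathcal U)\le R(C\mathcal U).$$

Consequently, for every $\epsilon>0$, the quantity $L_\Phi(\epsilon)=\sup\{L:\Phi(L\mathcal U)\le\epsilon\}$ satisfies

$$L_\Phi(\epsilon)/C\le\hat L(\epsilon)\le C\,L_\Phi(\epsilon).$$

Both terms of $\Phi$ are needed, even for an interval $[-L,L]$. The spectral dimension vanishes for $L\le\pi/2$, so it misses the behavior $\hat L\sim\sqrt\epsilon$ as $\epsilon\downarrow0$. The entropic dimension equals one for all large $L$, so it misses the behavior as $\epsilon\uparrow1$.

Under a dilation by $t\ge1$, the error $R$ grows by at most a factor $t^2$, and $m-R$ shrinks by at most a factor $t^2$. These facts follow from the monotonicity, in the noise level, of the Bayes MSE and of the Fisher information of $y$. Thus Theorem 2 also gives $R\asymp\Phi$ and $m-R\asymp m-\Phi$.

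The next result describes the ranges of $L$ over which the error is nearly constant.

*Theorem 3:* There is a universal constant $C'$ with the following property in the model (2). Let $\mathcal U$ be a nonempty compact convex set, and let $g=R(C'\mathcal U)-R(\mathcal U)$.

a) $R(\mathcal U)$ is within $3g$ of an integer.

b) $d_+(\mathcal U)\le R(\mathcal U)+g/c$ and $d_-(C'\mathcal U)\ge R(\mathcal U)-g/2$.

*Corollary 1:* In the model (2), the following hold for compact convex sets.

a) For every integer $j\ge0$, we have $\hat L(j+3/4)\le (C')^6\,\hat L(j+1/4)$.

b) Let $\mathcal U_i$ be a sequence of sets, possibly of growing dimension, with $R(\mathcal U_i)>0$. Suppose that $\Phi(t\mathcal U_i)/\Phi(\mathcal U_i)\to1$ for every fixed $t>0$. Then

$$R(\mathcal U_i)\sim d_-(\mathcal U_i)\sim d_+(\mathcal U_i).$$

## IV. Bounds From a Single Prior

The proofs separate the eigenvalues of a Bayes error matrix into small ones and the rest. After a bounded dilation, the small eigenvalues can be multiplied by any fixed factor, and the rest can be pushed toward one.

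### A. The Error Matrix

Let $x$ have a prior $\mu$ supported on $\mathcal U$. Put

$$\hat x=\mathbb E[x|y],\qquad\hat w=\mathbb E[w|y],\qquad z=\hat x-x=w-\hat w .$$

The *error matrix* is $\Gamma=\mathbb Ezz^T$. Since $\mathbb E[z|y]=0$,

$$\mathbb Ezw^T=\Gamma,\qquad\mathbb E\hat w\hat w^T=I-\Gamma,\qquad0\preceq\Gamma\preceq I.\tag{4}$$

If $p$ is the density of $y$, then $\hat w=-\nabla\log p(y)$. Thus $I-\Gamma$ is the Fisher information matrix of $y$, which is Brown's identity [13].

Translate $\mathcal U$ so that $\mathbb Ex=0$. Because $x$ is independent of $w$, the function $\phi(w)=\mathbb E[z|w]=\mathbb E[\hat x|w]$ takes values in $\mathcal U$. By (4) and Jensen's inequality,

$$\phi(w)=\Gamma w+\phi_2(w),\qquad\mathbb E\phi_2\phi_2^T\preceq\Gamma-\Gamma^2,\tag{5}$$

where the Hermite expansion of $\phi_2$ contains only terms of degree at least two.

We use the following standard property of Hermite polynomials. Let $u,u'$ be independent standard Gaussian vectors, and let $w=Au+(I-A^2)^{1/2}u'$ with $0\preceq A\preceq\rho I$ and $\rho\le 1$. In an eigenbasis of $A$, conditioning on $u$ multiplies each Hermite term of degree $j$ by at most $\rho^j$. Hence $\tilde\phi_2=\mathbb E[\phi_2(w)|u]$ is orthogonal to affine functions of $u$, and

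$$\mathbb E\tilde\phi_2\tilde\phi_2^T\preceq\rho^4(\Gamma-\Gamma^2).\tag{6}$$

Suppressing higher-order terms in this way is an idea borrowed from the theory of $K$-convexity [16].

Fix an integer $n\ge2$. Let $E$ be spanned by the eigenvectors of $\Gamma$ whose eigenvalues are at least $n^{-2}$, and define

$$k=\dim E,\qquad D=\operatorname{Tr}P_E(I-\Gamma),\qquad S=\operatorname{Tr}P_{E^\perp}\Gamma .\tag{7}$$

We call $D$ the *deficit* and $S$ the *surplus*. They satisfy

$$\operatorname{Tr}\Gamma=k-D+S,\qquad\operatorname{Tr}(\Gamma-\Gamma^2)\le D+S .$$

*Lemma 1:* Let $x,x'$ be independent and bounded, with error matrices $\Gamma,\Gamma'$. The error matrix of $x+x'$ dominates both $\Gamma$ and $\Gamma'$. In particular, its trace is at least $\operatorname{Tr}P_F\Gamma+\operatorname{Tr}P_{F^\perp}\Gamma'$ for every subspace $F$.

*Proof:* Revealing $x'$ cannot increase the error matrix, and it reduces the problem to that of estimating $x$. The same holds with the roles exchanged. ■

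The next lemma amplifies the surplus. Its proof uses a projection argument in the spirit of Stam's inequality [17].

*Lemma 2:* There is a prior on $n^3\mathcal U$ whose error matrix satisfies

$$\Gamma'\succeq n^2\Gamma(2I+n^2\Gamma)^{-1}.$$

In particular, $\operatorname{Tr}P_{E^\perp}\Gamma'\ge n^2S/3$.

*Proof:* Put $N=n^4$ and $\rho=1/n$. Draw $x_1,\dots,x_N$ independently from $\mu$, and set

$$X=\rho\sum_ix_i\in n^3\mathcal U,\qquad Y=X+w .$$

Let $w_i=\rho w+\sqrt{1-\rho^2}\,\xi_i$, where the $\xi_i$ are new independent standard Gaussian vectors. Define $z_i=\hat x(x_i+w_i)-x_i$, where $\hat x(\cdot)$ is the Bayes rule for $\mu$.

We have

$$Y=\rho(x_i+w_i)+\Big[\rho\sum_{j\ne i}x_j+(w-\rho w_i)\Big],$$

and the bracketed term is independent of $(x_i,w_i)$. Therefore $\mathbb E[z_i|Y]=0$. The Bayes error for $X$ is $Z=w-\mathbb E[w|Y]$. With $\zeta=\sum_iz_i$, it follows from (4) that

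$$\mathbb EZ\zeta^T=\mathbb Ew\zeta^T=N\rho\Gamma .$$

Given $w$, the $z_i$ are independent, with common mean $\mathbb E[\phi(w_1)|w]$. By (5) and (6),

$$\mathbb E\zeta\zeta^T\preceq N\Gamma+N^2(\rho^2\Gamma^2+\rho^4\Gamma)=N\Gamma(2I+n^2\Gamma).$$

Take $B=\rho(2I+n^2\Gamma)^{-1}$. Expanding $\mathbb E(Z-B\zeta)(Z-B\zeta)^T\succeq0$ gives $\Gamma'\succeq N\rho^2\Gamma(2I+n^2\Gamma)^{-1}$, as required. On $E^\perp$, the eigenvalues of $2I+n^2\Gamma$ are less than three. ■

We next show that a standard Gaussian vector on $E$ lies close to a bounded dilation of $\mathcal U$.

*Lemma 3:* Let $t=n^4/\sqrt\kappa$. There is a map $f:E\to t\mathcal U$ such that, for $u$ standard Gaussian on $E$,

$$\mathbb E(f(u)-u)(f(u)-u)^T\preceq\kappa(\Gamma-\Gamma^2).$$

*Proof:* Let $A$ equal $(t\Gamma)^{-1}$ on $E$ and zero on $E^\perp$. Then $0\preceq A\preceq\rho I$ with $\rho=n^2/t<1$. Let $w=Au+(I-A^2)^{1/2}u'$, where $u'$ is an independent standard Gaussian vector on $\mathbb R^m$, and define $f(u)=t\,\mathbb E[\phi(w)|u]$.

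By convexity, $f(u)\in t\mathcal U$. By (5), its linear part is $t\Gamma Au=u$. By (6), the remainder has second moment at most $t^2\rho^4(\Gamma-\Gamma^2)\preceq\kappa(\Gamma-\Gamma^2)$, since $t^2\rho^4=n^8/t^2=\kappa$. ■

### B. The Spectral Dimension

A van Trees bound for $P_F\mathcal U$ does not immediately apply to $\mathcal U$, because the coordinates in $F^\perp$ may reveal those in $F$. We overcome this by adding a prior that maximizes a conditional entropy.

*Lemma 4:* Every nonempty compact convex set satisfies $d_-(\mathcal U)\le R(6\mathcal U)$.

*Proof:* Assume $0\in\mathcal U$. Fix a subspace $F$ of dimension $\ell\ge1$ with $\lambda(P_F\mathcal U)<\infty$. Choose a smooth $\psi$ supported in the interior of $P_F\mathcal U$ with $\int\psi^2=1$, and put $\lambda'=\int\|\nabla\psi\|^2$. Let $v_0$ have density $\psi^2$, so that its Fisher information matrix has trace $4\lambda'$. Let $x_0$ be the point of least norm in $\mathcal U$ with $P_Fx_0=v_0$.

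Write $h$ for differential entropy. For a bounded random vector $X$, define

$$\Psi(X)=h\big(P_{F^\perp}(X+w)\,\big|\,P_F(X+w)\big).$$

The supremum $\Psi^*$ of $\Psi$ over priors on $\mathcal U$ is finite. Given $\alpha>0$, choose $x_1\in\mathcal U$, independent of $x_0$, with $\Psi(x_1)\ge\Psi^*-\alpha$. Put $X=x_0+x_1$. Conditioning on $x_0$ reduces entropy, and $X/2\in\mathcal U$. Therefore

$$\Psi(X)\ge\Psi(x_1)\ge\Psi(X/2)-\alpha .$$

By the chain rule,

$$h(X+w)-h(X/2+w)\ge h\big(P_F(X+w)\big)-h\big(P_F(X/2+w)\big)-\alpha .\tag{8}$$

The I-MMSE identity [18] states that the derivative of $h(sX+w)$ in $s>0$ is $\operatorname{Tr}\Gamma_{sX}/s$, where $\Gamma_{sX}$ is the error matrix of $sX$. For $1/2\le s\le1$, we have $sX\in2\mathcal U$. The left side of (8) is thus at most $R(2\mathcal U)\log2$.

Apply the same identity within $F$. By Lemma 1, the Bayes MSE of $sP_FX$ is at least that of $sv_0$. By Brown's identity and the decrease of Fisher information under convolution, the latter is at least $\ell-4\lambda'/s^2$. Integration shows that the right side of (8) is at least $\ell\log2-6\lambda'-\alpha$.

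Letting $\alpha\to0$ and optimizing $\psi$, we obtain $R(2\mathcal U)\ge\ell-9\lambda(P_F\mathcal U)$. Replacing $\mathcal U$ by $3\mathcal U$ divides the eigenvalue by nine and completes the proof. ■

For the converse, we use Gordon's form [19] of Milman's low-$M^*$ estimate. Let $\mathcal T$ be a nonempty closed subset of the unit sphere in $\mathbb R^k$, let $G$ be a $q\times k$ standard Gaussian matrix, and let $u\sim N(0,I_k)$. Then

$$\mathbb E\min_{a\in\mathcal T}\|Ga\|\ge\sqrt{q/2}-\mathbb E\max_{a\in\mathcal T}a^Tu .\tag{9}$$

*Lemma 5:* In the notation (7), $d_-(C_n\mathcal U)\ge k-D/2$, where $C_n$ depends only on $n$.

*Proof:* We may assume $k\ge1$. Let $t,f$ be as in Lemma 3, and put $r=\sqrt{\kappa D}$. For a unit vector $a\in E$, let $\tau(a)=\max_{x\in t\mathcal U}a^Tx\ge0$.

We first find a ball inside a projection of $t\mathcal U$. Since $a^Tf(u)\le\tau(a)$, Lemma 3 gives

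$$\frac1{\sqrt2}=\big(\mathbb E(a^Tu)_+^2\big)^{1/2}\le\tau(a)+\sqrt\kappa .$$

Hence $\tau(a)\ge1/3$ for all unit $a\in E$.

Let $\mathcal T$ be the set of unit vectors $a\in E$ with $\tau(a)\le r$. If $\mathcal T$ is empty, put $E'=E$. Otherwise $r\ge1/3$, and Lemma 3 gives

$$\mathbb E\max_{a\in\mathcal T}a^Tu\le r+\mathbb E\|u-P_Ef(u)\|\le2r .$$

Apply (9) with $q=\lfloor8r^2\rfloor+1\le17r^2$. Some realization of $G$ has a kernel $E'\subseteq E$ that misses $\mathcal T$. In either case, writing $\mathcal V=P_{E'}\mathcal U$, we have

$$\dim E'\ge k-17\kappa D\ge k-D/4,\qquad t\mathcal V\supseteq\max\{1/3,\sqrt{\kappa D}\}\,\mathcal B .\tag{10}$$

If $E'=\{0\}$, the lemma follows. Assume henceforth that $E'\ne\{0\}$.

We now construct a test function. Let $p$ be the density of $y'=P_{E'}y$, and let

$$w'=-\nabla\log p(y')=\mathbb E[P_{E'}\hat w\,|\,y'] .$$

By (4), $\mathbb E\|w'\|^2\le D$. Moreover, $y'-w'=\mathbb E[P_{E'}x|y']\in\mathcal V$. Thus $\varrho(y')=\operatorname{dist}(y',\mathcal V)$ satisfies $\mathbb E\varrho^2\le D$. Put

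$$b^2=2\max\{D,1\},\qquad\chi=(1-\varrho^2/b^2)_+,\qquad\psi=\chi\sqrt p .$$

The function $\psi$ is Lipschitz and vanishes outside the interior of $\mathcal V+b\mathcal B$, so it is a valid test function for that set. We have $\|\psi\|_{L^2}\ge\mathbb E\chi\ge1/2$ and

$$\|\nabla\psi\|_{L^2}\le\tfrac12\sqrt D+2\sqrt D/b^2\le\tfrac32\sqrt D .$$

Hence $\lambda(\mathcal V+b\mathcal B)\le9D$.

By (10), $\mathcal V+b\mathcal B\subseteq(1+3t/\sqrt\kappa)\mathcal V$. Taking $C_n=6(1+3t/\sqrt\kappa)$ gives $\lambda(C_n\mathcal V)\le D/4$. Together with (10), this proves the lemma. ■

### C. The Entropic Dimension

The next lemma combines Lemma 1 with a standard testing bound.

*Lemma 6:* For every prior on $\mathcal U$ with error matrix $\Gamma$, and every subspace $F$,

$$R(2\mathcal U)\ge\operatorname{Tr}P_F\Gamma+\delta^2\eta_F(\mathcal U)^2/80 .$$

*Proof:* Let $r$ be a packing radius modulo $F$, realized by points $x_1,\dots,x_N$ in a ball centered at $x_0$. Then $N\ge2$ and $N\ge\exp(r^2)$. Consider the uniform prior on the points $x_j/2\in\mathcal U$, $j\ge1$, and write $\mathbb P_j=N(x_j/2,I)$.

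For any estimator, the events

$$A_j=\{\|P_{F^\perp}(\hat x-x_j/2)\|<\delta r/4\}$$

are disjoint. By the Cauchy–Schwarz inequality, $\mathbb P_j(A_j)\le\mathbb P_0(A_j)^{1/2}\exp(r^2/8)$. The average of $\mathbb P_j(A_j)$ is therefore at most $N^{-3/8}<4/5$.

The error matrix $\Gamma'$ of this prior thus satisfies $\operatorname{Tr}P_{F^\perp}\Gamma'\ge\delta^2r^2/80$. Apply Lemma 1 and take the supremum over $r$. If there is no packing radius, the claim is immediate. ■

To bound $d_+$ from below, we must consider every competing subspace $F$. We show that $F$ cannot absorb both $E$ and the amplified surplus without leaving a large packing.

*Lemma 7:* There is a universal constant $C_2$ such that, in the notation (7),

$$d_+(C_n'\mathcal U)\ge k-\frac D2+\Big(\frac{n^2}{C_2}-\frac12\Big)S,$$

where $C_n'$ depends only on $n$.

*Proof:* Let $t,f$ be as in Lemma 3, and put $\mathcal U'=(n^3+t)\mathcal U$ and $\Delta=D+S$. Fix a subspace $F$ of dimension $\ell$. Write $P=P_{F^\perp}$ and $\eta=\eta_F(\mathcal U')$.

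*Step 1: Dimension count.* Diagonalize the quadratic form $\|P_Fa\|^2$ separately on $E$ and on $E^\perp$. This gives orthogonal decompositions

$$E=V_1\oplus W_1,\qquad E^\perp=V_2\oplus W_2,$$

where the $W_i$ correspond to eigenvalues greater than $1/2$. Thus $\|Pa\|\ge\|a\|/\sqrt2$ on each $V_i$, and $\|P_Fa\|>\|Pa\|$ for nonzero $a\in W_i$.

We claim that $P_F$ is injective on $W_1\oplus W_2$. Suppose that $P_F(a+b)=0$ with $a\in W_1$ and $b\in W_2$. If one of $a,b$ is zero, so is the other. If neither is zero, then $a\perp b$ gives

$$\|P_Fa\|\,\|P_Fb\|=-(P_Fa)^T(P_Fb)=(Pa)^T(Pb)<\|P_Fa\|\,\|P_Fb\|,$$

a contradiction. Writing $v=\dim V_1$ and $q=\dim W_2$, we conclude that

$$k-v+q\le\ell .\tag{11}$$

*Step 2: The subspace $V_1$.* We show that

$$v\le\eta^2/4+\Delta/4 .\tag{12}$$

We may assume $v>\Delta/4$, so that $v\ge1$ and $\kappa\Delta\le\delta^2v$. Let $u$ be standard Gaussian on $E$, and put $u_1=P_{V_1}u$. Since $\mathbb E[f(u)|u_1]\in t\mathcal U\subseteq\mathcal U'$ and $\mathbb E[u|u_1]=u_1$, Lemma 3 gives $\mathbb E\operatorname{dist}(u_1,\mathcal U')^2\le\delta^2v$. By Markov's inequality, the set

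$$\Omega=\{a\in V_1:\ \|a\|\le2\sqrt v,\ \operatorname{dist}(a,\mathcal U')\le2\delta\sqrt v\}$$

has Gaussian measure at least $1/2$.

The volume of the unit ball in $\mathbb R^v$ is at most $(2\pi e/v)^{v/2}$. Hence a ball of radius $10\delta\sqrt v$ in $V_1$ has Gaussian measure at most $(17\delta)^v$. A maximal $10\delta\sqrt v$-separated subset of $\Omega$ therefore has at least $\tfrac12(17\delta)^{-v}\ge\exp(4v)$ points.

Replace each point by its nearest point in $\mathcal U'$. The new points have norm at most $2\sqrt v$, because $0\in\mathcal U'$. Their projections under $P$ are separated by at least $(10/\sqrt2-4)\delta\sqrt v\ge2\delta\sqrt v$. Thus $2\sqrt v$ is a packing radius modulo $F$, and $\eta^2\ge4v$. This proves (12).

*Step 3: Slices parallel to $V_2$.* For $a\in V_2^\perp$ and $r\ge0$, define the compact convex set

$$\mathcal S(a,r)=\{b\in V_2:\operatorname{dist}(a+b,\mathcal U')\le r\}.$$

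Whenever this set is nonempty, we claim that

$$R(\mathcal S(a,r))\le C_0(100\beta^2r^2+\eta^2).\tag{13}$$

Suppose that $\rho\ge10\beta r$, and that a ball of radius $\rho$ contains at least $\exp(\rho^2)$ points $b_j\in\mathcal S(a,r)$ separated by $\rho/\beta$. Choose $x_j\in\mathcal U'$ within distance $r$ of $a+b_j$. These points lie in a ball of radius $2\rho$, and

$$\|P(x_i-x_j)\|\ge\frac{\rho}{\sqrt2\beta}-2r\ge\frac\rho{2\beta}\qquad(i\ne j).$$

Since $\delta\le1/(4\beta)$, the points $x_j/2\in\mathcal U'$ show that $\rho\le\eta$. Hence $\rho_*\le\max\{10\beta r,\eta\}$, and (13) follows from (3).

*Step 4: The amplified surplus.* Let $X\in n^3\mathcal U$ have the prior of Lemma 2, with error matrix $\Gamma'$, and let $Y=X+w$. Define

$$a=P_{V_2^\perp}Y,\qquad r=\|f(P_Ew)-P_Ew\|+\|P_{W_2}w\| .$$

We have $a+P_{V_2}X=X+P_Ew+P_{W_2}w$ and $X+f(P_Ew)\in\mathcal U'$. It follows that $P_{V_2}X\in\mathcal S(a,r)$. By Lemma 3, $\mathbb Er^2\le2\kappa\Delta+2q$.

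The noise $P_{V_2}w$ is independent of $(X,a,r)$. Given $(a,r)$, the Bayes MSE for estimating $P_{V_2}X$ from $P_{V_2}Y$ is therefore at most $R(\mathcal S(a,r))$. Revealing $r$ can only reduce the error, so

$$\operatorname{Tr}P_{V_2}\Gamma'\le C_0(100\beta^2\,\mathbb Er^2+\eta^2).$$

Also, $\operatorname{Tr}P_{W_2}\Gamma'\le q$ by (4). With $C_1=200\beta^2C_0+1$, Lemma 2 now gives

$$n^2S/3\le C_1(\eta^2+q+\kappa\Delta).$$

Divide by $2C_1$ and apply (11) and (12):

$$\frac{n^2S}{6C_1}\le\frac{\eta^2}2+q+\kappa\Delta\le\ell-k+\eta^2+\frac\Delta2 .$$

Since $F$ was arbitrary, the lemma holds with $C_2=6C_1$ and $C_n'=n^3+t$. ■

## V. Proofs of the Main Results

*Proof of Theorem 3:* Take a least favorable prior on $\mathcal U$, and use (7) with $n=3$. Then $R(\mathcal U)=k-D+S$. Let $C'=\max\{28,6C_3\}$, where $C_3$ is the constant of Lemma 5 for $n=3$.

By Lemmas 1 and 2, $R(28\mathcal U)\ge k-D+3S$. Hence $S\le g/2$.

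By Lemmas 4 and 5, $R(6C_3\mathcal U)\ge k-D/2$. Hence $D/2-S\le g$, and so $D\le3g$. Part a) follows, since $|R(\mathcal U)-k|=|S-D|\le3g$.

By Lemma 6 with $F=E$, we have $\delta^2\eta_E(\mathcal U)^2/80\le g+S\le3g/2$. Consequently,

$$d_+(\mathcal U)\le k+\eta_E(\mathcal U)^2\le R(\mathcal U)+(3+120/\delta^2)g\le R(\mathcal U)+g/c .$$

Finally, Lemma 5 gives $d_-(C'\mathcal U)\ge k-D/2\ge R(\mathcal U)-S\ge R(\mathcal U)-g/2$. ■

*Proof of Theorem 2:* By Lemma 4, $d_-(\mathcal U/6)\le R(\mathcal U)$. By Theorem 3 and monotonicity, $d_+(\mathcal U/6)\le R(\mathcal U)+g/c$. Therefore

$$\Phi(\mathcal U/6)\le R(\mathcal U)+g=R(C'\mathcal U).$$

For the opposite inequality, fix a universal integer $n\ge2$ with $c(n^2/C_2-1/2)\ge1$. Take a least favorable prior on $\mathcal U$, use (7) with this $n$, and let $C''=\max\{C_n,C_n'\}$. Lemmas 5 and 7 give

$$\Phi(C''\mathcal U)\ge k-\frac D2+c\Big(\frac{n^2}{C_2}-\frac12\Big)S\ge k-D+S=R(\mathcal U).$$

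Rescaling $\mathcal U$ proves the first assertion with $C=\max\{6C',C''\}$.

If $\Phi(L\mathcal U)\le\epsilon$, then $R(L\mathcal U/C)\le\epsilon$. If $R(L\mathcal U)\le\epsilon$, then $\Phi(L\mathcal U/C)\le\epsilon$. Taking suprema over $L$ proves the second assertion. ■

*Proof of Corollary 1:* For a), suppose that $L>\hat L(j+1/4)$, so that $R(L\mathcal U)>j+1/4$. While the error lies in $(j+1/4,\,j+3/4]$, Theorem 3a) shows that each dilation by $C'$ increases it by at least $1/12$. After six dilations it exceeds $j+3/4$.

For b), Theorem 2 gives $R(t\mathcal U_i)\sim\Phi(\mathcal U_i)$ for every fixed $t>0$. In particular, $R(t\mathcal U_i)\sim R(\mathcal U_i)$. Lemma 4, together with Theorem 3b) applied to $\mathcal U_i/C'$, then gives $d_-(\mathcal U_i)\sim R(\mathcal U_i)$. The claim for $d_+$ follows from the definition of $\Phi$, since $c$ is a fixed positive number. ■

## VI. Application: Channel Estimation

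The channel estimation example in [1] bounds the deviation $x$ from a nominal impulse response in Euclidean norm. We consider instead the $\ell_1$ bound

$$\mathcal U=\Big\{x:\sum_i|x_i|\le1\Big\},$$

which limits the total amplitude of the deviations. We assume real taps, white Gaussian noise, and an orthogonal preamble, normalized so that (2) holds. The LS error is then $m$, and we consider requirements $m/2\le\epsilon<m$.

Averaging over the vertices of $L\mathcal U$ shows that a linear estimator $Gy$ has worst-case MSE at least

$$\|G\|_F^2+\frac{L^2}{m}\|I-G\|_F^2\ge\frac{mL^2}{m+L^2}.$$

The estimator of [1] for the Euclidean ball of radius $L$ attains this value. Hence $\hat L_{\rm lin}^2=m\epsilon/(m-\epsilon)$, and linear estimators gain nothing from the smaller set.

To evaluate $\hat L$, note first that $\mathcal U$ contains $[-1/m,1/m]^m$. Thus $\lambda(\mathcal U)\le\pi^2m^3/4$, and Lemma 4 gives

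$$R(6L\mathcal U)\ge m-\frac{\pi^2m^3}{4L^2}.$$

In the other direction, let $\dim F=\ell\ge m/4$. By Carathéodory's theorem, $P_F\mathcal U$ is covered by at most $2^m$ absolutely convex hulls of $\ell$ vectors of norm at most one. Its volume is therefore at most $2^{m+\ell}/\ell!\le(32e/\ell)^\ell$. A ball of this volume has radius of order $\ell^{-1/2}$, and the unit ball has Dirichlet eigenvalue at least $\ell^2/4$. The Faber–Krahn inequality [20] gives $\lambda(P_F\mathcal U)\ge c_1m^3$ for a universal $c_1>0$. It follows that

$$d_-(L\mathcal U)\le\max\{m/4,\ m-c_1m^3/L^2\}.$$

Since $d_+\le m$ and $c\le1/3$, we have $\Phi(L\mathcal U)\le\epsilon$ whenever $L^2\le2c_1m^3/(3(m-\epsilon))$. By Theorem 2,

$$\hat L(\epsilon)\asymp\frac{m^{3/2}}{\sqrt{m-\epsilon}},\qquad\frac{\hat L(\epsilon)}{\hat L_{\rm lin}(\epsilon)}\asymp\sqrt m ,$$

uniformly for $m/2\le\epsilon<m$. When $\epsilon$ is a fixed fraction of $m$, this order agrees with the analysis of $\ell_1$ balls in [10]. The advantage of nonlinear estimation persists however close the requirement is to the LS error.

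## VII. Discussion

We have characterized the MPS radius in white Gaussian noise, within a universal factor, for all compact convex sets and all error requirements. Two geometric quantities govern the answer. A Dirichlet eigenvalue measures how far the error falls below the dimension of a subspace. A local packing number measures how far the remaining directions raise it above that dimension. A bounded dilation reduces the first effect and amplifies the second. This is why estimates that are accurate only up to constants can be combined without any multiplicative loss in the error.

The constants in Theorems 2 and 3 are large, and we have not tried to optimize them. The functional $\Phi$ involves optimization over subspaces. We do not give an efficient algorithm for evaluating it, or for constructing an estimator that attains the radius.

For the ordinary MSE with a nonscalar matrix $Q$, our results cover only ellipsoids. Lemmas 1–3 are matrix statements and remain available in that setting, but Lemma 4 uses the trace in an essential way. A geometric formula for general $Q$, and a corresponding formula for the maximum noise level of [1], are left open.
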